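# Singular Wishart processes: loss of strong solutions and a mean-field transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the real $n\times n$ Wishart process with integer parameter $m$, started from the zero matrix, is determined by the Brownian motion that drives Bru's equation. We prove that there is a universal constant $K$ such that, for $n\ge m+K$ and $m\geq 1$, a strong solution exists if and only if $m=1$. For $m\ge2$ in this range, the noise leaves unexplained a fraction at least $c(1-m/n)^5$ of the variance of the process, with $c>0$ universal. When $m\ge2$, $n\to\infty$ and $n/m\to\alpha\in(0,\infty]$, the unexplained fraction tends to zero if and only if $\alpha\le1$.

## 1 Introduction

We write $*$ for transposition, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm, and $|\cdot|$ for the operator norm. Let $n,m$ be positive integers and let $M$ be an $n\times m$ matrix of independent real Brownian motions started at $0$. On a possibly enlarged probability space, $X=MM^*$ solves Bru's stochastic differential equation (SDE)

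$$dX_t=\sqrt{X_t}\,dB_t+dB_t^*\sqrt{X_t}+mI\,dt,\qquad X_0=0,\tag{1}$$

where $B$ is an $n\times n$ Brownian matrix [Bru, GMM]. Solutions always take values in the positive semidefinite matrices.

The law of $(X,B)$ is the same for all solutions (see Section 3.1), so we may define

$$\rho_{n,m}=\frac{\mathbb E\|X_t-\mathbb E[X_t\mid B]\|^2}{\mathbb E\|X_t-\mathbb EX_t\|^2}\in[0,1].$$

The denominator equals $mn(n+1)t^2$, and by scaling the ratio does not depend on $t>0$. Strong existence and pathwise uniqueness for (1) are both equivalent to $\rho_{n,m}=0$. Our main result concerns the singular regime $m<n$, in which $X_t$ has rank $m$.

**Theorem 1.1 (Loss of strong solutions).** *There are universal constants $K,c>0$ such that the following holds.*

*(i) If $m\ge2$ and $n\ge m+K$, then*
$$\rho_{n,m}\ge c\Big(1-\frac mn\Big)^5 .$$
*In particular, (1) has no strong solution and pathwise uniqueness fails.*

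*(ii) If $m=1$ and $n\ge3$, then (1) has a pathwise unique strong solution.*

The bound depends only on the aspect ratio, so it survives in the mean-field limit. There it locates a sharp transition.

**Theorem 1.2 (Mean-field transition).** *Let $n\to\infty$, with $m=m(n)\ge2$ and $n/m\to\alpha\in(0,\infty]$. Then*
$$\lim\rho_{n,m}=0\quad\text{if }\alpha\le1,\qquad\quad\liminf\rho_{n,m}\ge c\,(1-1/\alpha)^5>0\quad\text{if }\alpha>1 .$$

When the entries of $M$ are Ornstein–Uhlenbeck processes with rate $\gamma>0$, the drift in (1) becomes $mI-2\gamma X_t$. This mean reversion does not remove the phenomenon.

**Corollary 1.3 (Trace and long time behavior).** *The ratio $\rho_{n,m}$ is unchanged if $X_t$ is replaced by $\operatorname{tr}X_t$, or if the drift is replaced by $mI-2\gamma X_t$. For $\gamma>0$, the latter equation has two jointly stationary solutions, driven by the same noise, such that for all $t$*
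$$\mathbb E\|X_t-X_t'\|^2=2\rho_{n,m}\,\mathbb E\|X_t-\mathbb EX_t\|^2 .$$

Thus, under the assumptions of Theorem 1.1(i), the noise $B$ does not even determine the sum of the eigenvalues.

Strong solutions of the Wishart equation were obtained by Bru [Bru] for $m\ge n+1$ and positive definite initial data. Mayerhofer, Pfaffel and Stelzer [MPS] extended this to more general drifts. In these results the process never meets the boundary of the cone. Graczyk and Małecki [GM] proved a Yamada–Watanabe theorem for eigenvalues and eigenvectors, and the eigenvalue systems are studied further in [JK, Mał]. These systems are driven by Brownian motions built from both $B$ and $X$, so their pathwise uniqueness does not transfer to (1). Graczyk, Małecki and Mayerhofer [GMM] characterized weak existence: below $n-1$, only integer parameters are allowed. To our knowledge, strong solvability from $0$ had not been decided for these parameters.

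Our starting point is the paper of Kahn [Kah]. It describes the mean-field limit of the spectrum for $\alpha\le1$ by a rectangular free convolution, and shows that this limit commutes with the long time limit. For the spectrum, the restriction $n\le m$ is harmless, since $MM^*$ and $M^*M$ have the same nonzero eigenvalues. Theorem 1.2 shows that for the matrix equation $\alpha=1$ is a true threshold.

The square root is smooth on the matrices of rank $m$, where the process stays at all positive times. The obstruction is an instability that acts during the infinite logarithmic time separating $0$ from any $t>0$. An angle between the ranges of two solutions makes them differ inside their ranges, and this difference in turn increases the angle.

The principle that instability repels a two-point motion from the diagonal is classical, see Baxendale and Stroock [BS]. Lyapunov exponents also enter the counterexamples of Luo and Zhao [LZ] to strong solvability of critical SDEs. In fixed rank we use the perturbed test function method [PSV]. Our contribution is to construct explicit Lyapunov functions for the Wishart equation, with estimates that are uniform in the dimension and valid at macroscopic distance. We do not compute $K$, and we do not decide strong solvability when $m\ge2$ and $0<n-m<K$.

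Section 2 introduces the Lyapunov functions and states the two instability estimates. Section 3 collects the tools, and Section 4 contains the proofs of the results.

## 2 Two solutions driven by the same noise

Assume $m\ge 2$ and $k:=n-m\ge8$, and set
$$\nu=\frac{mk}{n},\qquad a=a(t)=\frac{k^2t}{n}.$$
Note that $\nu\le\min(m,k)\le2\nu$. For an Itô process $\xi$, we denote by $\mathcal D\xi$ its drift, and by $[\xi]$ the rate of its quadratic variation, summed over the entries.

For $t\ge1$, let the $m\times m$ matrix $A$ and the $n\times m$ matrix $u$ solve

$$\begin{aligned}dA&=A^{1/2}u^*dB\,u+u^*dB^*u\,A^{1/2}+nI\,dt,\\ du&=Q\,dB^*u\,A^{-1/2}-\tfrac k2\,uA^{-1}dt,\qquad Q=I-uu^*.\end{aligned}\tag{2}$$

Let $(A',u')$ be a second solution with the same $B$. Primes will refer to this solution.

At time $1$ we take $A=A'=\Xi\Xi^*$, where $\Xi$ is an $m\times n$ standard Gaussian matrix independent of $B$. We take $u=(e_1,\dots,e_m)$ and $u'=(e_2,\dots,e_{m+1})$. Lemma 3.1 shows that $u^*u=I$, and that $X=uAu^*$ and $X'=u'A'u'^*$ satisfy the SDE in (1) for $t\geq1$.

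We use the functions of $A$
$$R=A^{-1/2},\quad W=A^{-1},\quad G=(A+a)^{-1},\quad F=A^{1/2}G,\quad \tau=\operatorname{tr}G .$$
The angle between the two ranges is described by
$$O=u^*u',\quad \Gamma=I-OO^*,\quad \Gamma'=I-O^*O,\quad \Phi=\operatorname{tr}\Gamma=\operatorname{tr}\Gamma'\le\min(m,k).$$
The discrepancy inside the ranges is described by
$$E=RO-OR',\qquad D=GO-OG',\qquad H=FO-OF'.$$
For a parameter $\varepsilon\in(0,2]$, we put
$$\Psi=\Phi+\varepsilon a^2\|D\|^2,\qquad \Lambda=\max\Big(1,\ a|W|,\ a|W'|,\ \frac{a\operatorname{tr}W}{\nu},\ \frac{a\operatorname{tr}W'}{\nu}\Big).$$
Since $\Phi=\|Wu^*(X-X')Q'\|^2$ and $D=-Gu^*(X-X')u'G'$, we have

$$\Psi\le3m\qquad\text{and}\qquad\Psi\le3\Lambda^2a^{-2}\|X-X'\|^2.\tag{3}$$

The following estimates hold as long as $\Psi>0$.

**Proposition 2.1 (Instability in large rank).** *For every $\Lambda_0\ge1$ there are $\varepsilon\in(0,1]$ and $c,C,K_0>0$, depending only on $\Lambda_0$, such that for $k\ge K_0$*
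$$a\,\mathcal D\log\Psi\ge-C\Lambda^2k,\tag{4}$$
$$a\,\mathcal D\log\Psi\ge c\,a^3\operatorname{tr}(W'^3)-C-C\sqrt{\nu\Psi}\qquad\text{on }\{\Lambda\le\Lambda_0\}.\tag{5}$$

The positive term in (5) has mean of order $\nu$, so this suffices when $m$ and $k$ are both large. To reach $m=2$ we need exact constants. Define
$$\widetilde\Gamma=\Gamma+\varepsilon a^2DD^*-a^2[G,[G,\Gamma]],$$
where $[\cdot,\cdot]$ is the commutator. Then $\operatorname{tr}\widetilde\Gamma=\Psi$ and $\|\widetilde\Gamma\|\le2\Psi$. For a symmetric matrix $T$ with positive trace, let $p=\operatorname{tr}(T^2)/(\operatorname{tr}T)^2$ and
$$\varphi(T)=\log\operatorname{tr}T-\begin{cases}(2p-1)^2/6&\text{if }m=2,\\ p/2&\text{if }m\ge3.\end{cases}$$

**Proposition 2.2 (Instability in fixed rank).** *Let*
$$\mathcal G=\{|A/a-I|\le k^{-2/5},\ |A'/a-I|\le k^{-2/5}\},\qquad \kappa=\max(\Lambda,|A|/a,|A'|/a).$$
*For every $m\ge2$ there are $\varepsilon\in[1,2)$ and $c,C,K_0>0$, depending only on $m$, such that for $k\ge K_0$*
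$$a\,\mathcal D\varphi(\widetilde\Gamma)\ge(c-C\Phi)\mathbf 1_{\mathcal G}-Ck\kappa^C\mathbf 1_{\mathcal G^c}.$$

## 3 Useful tools

### 3.1 Couplings

Uniqueness in law holds for (1) [Bru, GMM]. By a theorem of Cherny [Che], uniqueness in law for an SDE implies uniqueness of the joint law of the solution and its noise. To apply it here, extend the coefficients by zero outside the closed cone. A continuous solution of the extended equation cannot leave the cone.

If $\rho_{n,m}=0$, every solution is therefore the same function of its noise. This is pathwise uniqueness, which gives strong existence [YW]. Conversely, a strong solution forces $\rho_{n,m}=0$.

The construction of Yamada and Watanabe [YW] gives two solutions $X,X'$ of (1), on one filtered space and with one noise $B$, which are independent given $B$. We call them the *canonical pair*. Its law is invariant under the scaling $(X_t,X'_t)\mapsto(X_{\lambda t},X'_{\lambda t})/\lambda$. Itô's isometry gives

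$$2mn(n+1)\rho_{n,m}=\mathbb E\|X_1-X_1'\|^2=2(n+1)\int_0^1\mathbb E\big\|\sqrt{X_t}-\sqrt{X'_t}\big\|^2dt.\tag{6}$$

We will repeatedly use the rules
$$dB\,L\,dB=dB^*L\,dB^*=L^*dt,\qquad dB\,L\,dB^*=dB^*L\,dB=\operatorname{tr}(L)\,I\,dt .$$

**Lemma 3.1.** *The system (2) has a global solution. It satisfies $u^*u=I$, and $A_t/t$ has the law of $\Xi\Xi^*$. The processes $X,X'$ of Section 2 satisfy the SDE in (1) for $t\geq 1$, and*
$$\limsup_{t\to\infty}t^{-2}\,\mathbb E\|X_t-X_t'\|^2\le4mn(n+1)\rho_{n,m}.$$

*Proof.* The coefficients are smooth while $A$ is positive definite. The drift and diffusion coefficients of $u^*u-I$ are locally $O(\|u^*u-I\|)$, so $u^*u=I$ by Gronwall's lemma. Hence $\int u^*dB\,u$ is a Brownian matrix, and $A$ is an $m\times m$ Wishart process with parameter $n\ge m+1$. It stays positive definite [Bru] and has the stated marginals.

Let $P=uu^*$ and $S=uA^{1/2}u^*=\sqrt X$. Since $du\,dA=0$,
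$$dX=(S\,dB\,P+P\,dB^*S+nP\,dt)+(S\,dB\,Q+Q\,dB^*S-kP\,dt)+mQ\,dt,$$
which is the SDE in (1).

The processes $\big(X_{1+Ts}/T,\ X'_{1+Ts}/T,\ (B_{1+Ts}-B_1)/\sqrt T\big)_{s\ge0}$ solve a fixed SDE with continuous coefficients of linear growth. Their initial values tend to $0$ as $T\to\infty$. They are thus tight, with bounded fourth moments at $s=1$, and every limit point is a pair of solutions of (1) with the same noise. Both members of such a pair have the same conditional expectation given the noise. The triangle inequality in $L^2$ concludes. ∎

**Lemma 3.2.** *Let $f$ be a continuous Itô process on $[1,\zeta)$, bounded above by a constant, with $f_1$ bounded, and such that $f_t\to-\infty$ at $\zeta$ if $\zeta<\infty$. If $a\,\mathcal Df\ge\ell$ and $\sup_t\mathbb E|\ell_t|<\infty$, then $\liminf_{t\to\infty}\mathbb E\ell_t\le0$.*

*Proof.* The process $f_t-\int_1^t\ell_s\,ds/a(s)$ is a continuous local submartingale. It cannot tend to $-\infty$, so $\zeta=\infty$. On $[1,T]$ it is bounded above by an integrable variable. Fatou's lemma then gives
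$$\int_1^T\mathbb E\ell_s\,\frac{ds}{a(s)}\le\mathbb Ef_T-\mathbb Ef_1 .$$
The right side is bounded above uniformly in $T$, while $\int_1^\infty ds/a(s)=\infty$. ∎

### 3.2 Inverse Wishart matrices

We need three known facts about $W=(\Xi\Xi^*)^{-1}$.

- Each $1/W_{ii}$ has the law $\chi^2_{k+1}$.
- For $s>0$, $\mathbb P(|W|\ge s^2)\le\big(e\sqrt n/((k+1)s)\big)^{k+1}$. See [CD] and [HMT, Proposition A.3].
- $\mathbb E\operatorname{tr}(W^2)=m(n-1)/\big(k(k-1)(k-3)\big)$. See [vR].

The first two facts, with Minkowski's inequality for the trace, show that $\Lambda$ is bounded in $L^{k/4}$ by a universal constant. From now on, $\Lambda_0$ denotes twice this constant. Then

$$\mathbb E[\Lambda^2;\ \Lambda>\Lambda_0]\le\Lambda_0^2\,2^{-k/4}.\tag{7}$$

The third fact gives $\mathbb E[a^2\operatorname{tr}(W'^2)]\ge\nu/2$. Since $a^2\operatorname{tr}(W'^2)\le\nu\Lambda^2$, it follows from (7) that $\mathbb E[a^2\operatorname{tr}(W'^2);\Lambda\le\Lambda_0]\ge\nu/4$ for large $k$. We also have $a\operatorname{tr}W'\le\nu\Lambda$. The Cauchy–Schwarz inequality therefore gives, for large $k$,

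$$\mathbb E[a^3\operatorname{tr}(W'^3);\ \Lambda\le\Lambda_0]\ge\frac{\nu}{16\Lambda_0}.\tag{8}$$

### 3.3 Itô calculus for the pair

The inequalities in Propositions 2.1 and 2.2 are invariant under Brownian scaling. In pointwise computations we therefore assume that $a=1$ at the time considered. The derivative $\dot a=k^2/n\le k$ is unaffected.

Let $v=Qu'$ and $v'=Q'u$. Then
$$u^*v=u'^*v'=0,\quad u^*v'=v'^*v'=\Gamma,\quad u'^*v=v^*v=\Gamma',\quad v^*v'=-O^*\Gamma,$$
$$uO=u'-v,\qquad Ou'^*=u^*-v'^*,\qquad vO^*=u\Gamma-v'.\tag{9}$$
In particular, $\|v\|^2=\|v'\|^2=\Phi$.

We take the entries of $O,E,D,H$ in an eigenbasis of $A$ on the left and of $A'$ on the right. Let $r_i$ and $g_i=r_i^2/(1+r_i^2)$ be the eigenvalues of $R$ and $G$. Then $E_{ij}=(r_i-r_j')O_{ij}$ and $D_{ij}=(g_i-g'_j)O_{ij}$. The matrices $G$, $F$ and $G^{1/2}$ are $1$-Lipschitz functions of $R$. Moreover,
$$\tau-\tau'=\sum_{i,j}O_{ij}^2(g_i-g_j')+\operatorname{tr}(G\Gamma)-\operatorname{tr}(G'\Gamma').$$
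Writing $g_i-g'_j$ as a difference of squares in this sum, we obtain

$$\|D\|,\|H\|\le\|E\|,\qquad \|G\|^2,\|F\|^2\le\tau\le\Lambda\nu,\qquad|\tau-\tau'|\le2\sqrt{\Lambda\nu}\,\|E\|+\Phi.\tag{10}$$

**Lemma 3.3.** *Assume $a=1$.*

*(i) The martingale part of $dG$ is $-Fu^*dB\,uG-Gu^*dB^*uF$, and*
$$\mathcal DG=\tau G-(k+\dot a+2\tau-2)G^2-2G^3 .$$

*(ii) The martingale part of $d\Gamma$ is $N+N^*$, where*
$$N=Eu'^*dB\,v'+Rv'^*dB\,v'-Ru^*dB\,u\,\Gamma .$$
*With $J=ROR'O^*$,*
$$\mathcal D\Gamma=kEE^*-\tfrac k2[R,[R,\Gamma]]+\Phi(J+J^*-W)-\operatorname{tr}(W')\Gamma+J\Gamma+\Gamma J^* .$$

*(iii) The martingale part of $dD$ is $N_1-N_0$, where*
$$\begin{aligned}N_1&=GRu^*dB\,vA'G'-AGv'^*dB^*u'R'G'-Fv'^*dB\,u'G'+Gu^*dB^*vF',\\ N_0&=Fu^*dB\,uD+Du'^*dB^*u'F'+Hu'^*dB\,u'G'+Gu^*dB^*uH .\end{aligned}$$
*Its drift is $(\mathcal DD)_{ij}=-\mu_{ij}D_{ij}+\mathcal R_{ij}$, where $\|\mathcal R\|\le C\Lambda(\nu\|E\|+\sqrt\nu\,\Phi)$ with $C$ universal, and*
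$$\mu_{ij}=(k+\dot a+2\tau-2)(g_i+g_j')-\tau+2(g_i^2+g_ig_j'+g_j'^2)+\tfrac k2(r_i-r_j')^2+\Phi r_ir_j' .$$

*Proof.* (i) We have $dG=-G\,dA\,G+G\,dA\,G\,dA\,G-\dot aG^2dt$ and
$$dA\,G\,dA=\big(2AG+\tau A+\operatorname{tr}(AG)I\big)dt.$$
It remains to substitute $AG=I-G$.

(ii) Since $\operatorname{tr}(QQ')=k-\Phi$, equation (2) gives

$$dO=Ru^*dB\,v+v'^*dB^*u'R'+\Big((k-\Phi)ROR'-\tfrac k2(WO+OW')\Big)dt.\tag{11}$$

Hence $dO\,dO^*=(\Phi W+\operatorname{tr}(W')\Gamma-J\Gamma-\Gamma J^*)\,dt$. The formula for $\mathcal D\Gamma$ follows from
$$d\Gamma=-dO\,O^*-O\,dO^*-dO\,dO^*,\qquad EE^*=ROO^*R-J-J^*+OW'O^*.$$
The martingale part is $-(Ru^*dB\,vO^*+OR'u'^*dB\,v')$ plus its transpose. Substituting $OR'=RO-E$ and (9) gives $N+N^*$.

(iii) We expand
$$dD=dG\,O-O\,dG'+G\,dO-dO\,G'+dG\,dO-dO\,dG'.$$
Use $GO=OG'+D$, $FO=OF'+H$ and (9). The martingale part of the first two terms becomes
$$Fu^*dB\,vG'-Fv'^*dB\,u'G'+Gu^*dB^*vF'-Gv'^*dB^*u'F'-N_0 .$$
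Adding that of the next two terms, and using $R-F=RG$, gives $N_1-N_0$.

By (i) and (11), the drift of these four terms is the matrix $(-\mu_{ij}D_{ij})$ plus $(\tau-\tau')O(G'-2G'^2)$. The last two terms contribute
$$-\big(\operatorname{tr}(G\Gamma)+G\Gamma\big)FOR'+ROF'\big(\operatorname{tr}(G'\Gamma')+\Gamma'G'\big).$$
The bound on $\mathcal R$ now follows from (10) and $|R|,|R'|\le\sqrt\Lambda$. ∎

## 4 Proofs

**Proof of Proposition 2.1.** Let $a=1$ and $\varepsilon\le1$. We have
$$\|E\|^2=\operatorname{tr}W+\operatorname{tr}W'-2\operatorname{tr}J-\operatorname{tr}(W\Gamma)-\operatorname{tr}(W'\Gamma')\le 2\Lambda\nu.$$
Taking the trace in Lemma 3.3(ii) therefore gives
$$\mathcal D\Phi=(k-\Phi)\|E\|^2-\Phi\operatorname{tr}(W\Gamma+W'\Gamma')+2\operatorname{tr}(J\Gamma)\ge(k-\Phi)\|E\|^2-2\Lambda(\Phi+\Phi^2).$$
Since $|\mu_{ij}|\le C\Lambda k$, we have $\|\mathcal DD\|\le C\Lambda(k\|E\|+\sqrt\nu\,\Phi)$.

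Next, $\langle D,L_1dB\,L_2\rangle$ has quadratic variation rate at most $\|D\|^2|L_1|^2|L_2|^2$, and the same holds with $dB^*$. The expressions of $N,N_0,N_1$ thus give
$$[\Psi]\le C(\|E\|^2\Psi+\Lambda\Psi^2).$$

We apply Itô's formula to $\log\Psi$ and drop the nonnegative term due to the growth of $a^2$. Using $\Phi\le\sqrt{2\nu\Psi}$ and $\varepsilon\|D\|^2\le\Psi$, we get

$$\mathcal D\log\Psi\ge\frac{(k-\Phi-C)\|E\|^2-C\Lambda\varepsilon k\|E\|\|D\|+\varepsilon[D]}{\Psi}-C\Lambda\big(1+\sqrt{\nu\Psi}\big),\tag{12}$$

with $C$ universal. Now $\Phi\|E\|^2/\Psi\le2\Lambda\nu$, $\Psi\le4\Lambda\nu$, and
$$C\Lambda\varepsilon k\|E\|\|D\|\le\tfrac k2\|E\|^2+C^2\Lambda^2k\Psi .$$
This proves (4) for large $k$.

Assume now $\Lambda\le\Lambda_0$, and let the constants depend on $\Lambda_0$. We have $\operatorname{tr}(W'^3)\le\Lambda_0^3k$. If $\Phi>k/4$, then $k\le4\sqrt{2\nu\Psi}$, and (5) follows from (4). So assume $\Phi\le k/4$.

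The gain comes from $[D]\ge\frac12[N_1]-[N_0]$. By (10), $[N_0]\le C\nu\|E\|^2$. The second term of $N_1$ has quadratic variation rate
$$\|AGv'^*\|^2\,\operatorname{tr}(W'G'^2)\ge(1+\Lambda_0)^{-4}\,\Phi\operatorname{tr}(W'^3).$$
The covariations between distinct terms of $N_1$ are of two kinds:
$$\langle L_1dB\,L_2,L_3dB\,L_4\rangle=\langle L_1,L_3\rangle\langle L_2,L_4\rangle\,dt,$$
$$\langle L_1dB\,L_2,L_3dB^*L_4\rangle=\operatorname{tr}(L_2^*L_3^*L_1L_4)\,dt.$$
The first formula also holds with $dB^*$ in both places. In the first kind, each factor is the trace of a bounded matrix times $\Gamma$ or $\Gamma'$, so the product is $O(\Phi^2)$. In the second kind, two of the four matrices have Frobenius norm $O(\sqrt\Phi)$ and the other two have bounded operator norm, so the trace is $O(\Phi)$. Consequently,
$$[D]\ge c\,\Phi\operatorname{tr}(W'^3)-C(\Phi+\Phi^2)-C\nu\|E\|^2 .$$

For $\varepsilon$ small and $k$ large, (12) becomes
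$$\mathcal D\log\Psi\ge\frac{\frac k4\|E\|^2+c\,\varepsilon\,\Phi\operatorname{tr}(W'^3)}{\Psi}-C-C\sqrt{\nu\Psi}.$$
Since $k\ge\Lambda_0^{-3}\operatorname{tr}(W'^3)$ and $\Psi\le\Phi+\|E\|^2$, this gives (5). ∎

**Proof of Proposition 2.2.** Let $a=1$ and $\varepsilon\in[1,2]$. Constants may depend on $m$.

We always have $\|E\|\le C\kappa^C\|D\|$. By Lemma 3.3, the drift of $\widetilde\Gamma$ is then $O(k\kappa^C\Psi)$ and its diffusion coefficient is $O(\kappa^C\Psi)$. The derivatives of order $j=1,2$ of $\varphi$ at $\widetilde\Gamma$ are $O(\Psi^{-j})$. This proves the bound on $\mathcal G^c$.

We now work on $\mathcal G$ and put $\eta=k^{-2/5}$. The symbol $o(\cdot)$ refers to $k\to\infty$, uniformly on $\mathcal G$ and in $\varepsilon$. Call a quantity *negligible* if its norm is at most
$$o(1)\,(\Phi+k\|E\|^2)+C\Phi^2,$$
and write $\simeq$ for equality up to such a quantity. In particular, $\|E\|^2$ and $\sqrt\Phi\,\|E\|$ are negligible, and $\widetilde\Gamma\simeq\Gamma$.

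*Step 1: the drift of $\widetilde\Gamma$.* Let $\xi=aG-I/2=O(\eta)$. We have $R=I+2\xi+O(\eta^2)$, $J=I+O(\eta+\Phi)$ and $k\eta^3=o(1)$. Lemma 3.3(ii) gives

$$\mathcal D\Gamma\simeq kEE^*-2k[\xi,[\xi,\Gamma]]+\Phi I+(2-m)\Gamma.\tag{13}$$

Write $d\Sigma=dB+dB^*$, so that $d\Sigma\,L\,d\Sigma=2(L^*+\operatorname{tr}(L)I)\,dt$. Since $\dot a=k+O(1)$, Lemma 3.3(i) gives $\mathcal D\xi=-k\xi+O(k\eta^2)$. The martingale part of $d\xi$ is $-\frac14u^*d\Sigma\,u$, up to a diffusion coefficient $O(\eta)$. In the differential of $[\xi,[\xi,\Gamma]]$, the terms involving $d\Gamma$ have negligible drift. Hence

$$\mathcal D[\xi,[\xi,\Gamma]]\simeq-2k[\xi,[\xi,\Gamma]]+\tfrac14(m\Gamma-\Phi I).\tag{14}$$

Next, $D=E/2+O(\eta\|E\|)$ and $\mu_{ij}=2k+o(k)$. Therefore
$$\mathcal D(aD)=-kD+o(k)\|E\|+O(\Phi).$$
Up to a diffusion coefficient $O(\eta\sqrt\Phi+\|E\|)$, the martingale part of $dD$ is
$$\tfrac14\,(u^*d\Sigma\,v-v'^*d\Sigma\,u').$$
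The product of this expression with its transpose is $\frac18\big(\Phi I+(m+2)\Gamma+O(\Phi^2)\big)dt$. Thus

$$\mathcal D(a^2DD^*)\simeq-\tfrac k2EE^*+\tfrac18\big(\Phi I+(m+2)\Gamma\big).\tag{15}$$

When (13)–(15) are combined, the double commutators cancel, and

$$\mathcal D\widetilde\Gamma\simeq\Big(1-\frac\varepsilon2\Big)kEE^*+\frac32\Psi I+\Big(\frac52-m\Big)\widetilde\Gamma+O\big((2-\varepsilon)\Psi\big).\tag{16}$$

*Step 2: the covariance of $\widetilde\Gamma$.* Up to a diffusion coefficient $O(\eta\Phi+\|E\|\sqrt\Psi)$, the martingale part of $d\widetilde\Gamma$ is $v'^*dB\,v'-u^*dB\,u\,\Gamma$ plus its transpose. So for symmetric $L$ with $\|L\|\le1$,

$$[\langle L,\widetilde\Gamma\rangle]=4\operatorname{tr}(L\widetilde\Gamma L\widetilde\Gamma)+4\operatorname{tr}(L^2\widetilde\Gamma^2)+\Psi\cdot(\text{negligible}).\tag{17}$$

Let $\mathcal L$ be the second order operator on symmetric matrices $T$ with drift $\frac32\operatorname{tr}(T)I+(\frac52-m)T$ and covariance form $L\mapsto4\operatorname{tr}(LTLT)+4\operatorname{tr}(L^2T^2)$. By (16) and (17),

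$$\begin{aligned}\mathcal D\varphi(\widetilde\Gamma)\ge{}&\mathcal L\varphi(\widetilde\Gamma)+\Big(1-\frac\varepsilon2\Big)k\,\langle\nabla\varphi(\widetilde\Gamma),EE^*\rangle\\&-C(2-\varepsilon)-C\Phi-o(1)\Big(1+\frac{k\|E\|^2}{\Psi}\Big).\end{aligned}\tag{18}$$

*Step 3: positivity.* Let $T$ be positive semidefinite with trace one, and let $p_3=\operatorname{tr}(T^3)$. At this point,
$$\mathcal L\operatorname{tr}T=\frac{m+5}2,\qquad \mathcal L\operatorname{tr}(T^2)=5+9p,$$
and the covariance of $\operatorname{tr}(T^i)$ and $\operatorname{tr}(T^j)$ is $8ij\operatorname{tr}(T^{i+j})$. It follows that
$$\mathcal L\log\operatorname{tr}T=\frac{m+5}2-4p,\qquad\mathcal Lp=5+(4-m)p+24p^2-32p_3 .$$

If $m\ge3$, the inequality $p_3\ge p^2$ gives
$$\mathcal L\varphi\ge\frac32-\frac92p+4p^2\ge\frac{15}{64}.$$

If $m=2$, put $z=2p-1\in[0,1]$. Then $p_3=(1+3z)/4$ and $\mathcal Lz=8-22z+12z^2$, and the variance rate of $z$ is $16z(1-z)^2$. Since $(2z-1)(5z-2)\ge-1/40$,
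$$\mathcal L\varphi=\frac{1+4(1-z)(2z-1)(5z-2)}6\ge\frac3{20}.$$

In both cases $\nabla\varphi(T)=I-2\theta(T-pI)$ for some $\theta\in[0,2/3]$. Each eigenvalue $\lambda$ of $T$ satisfies $\lambda-p\le\lambda-\lambda^2\le1/4$. Hence $\nabla\varphi(T)\succeq\frac23I$.

The functions $\mathcal L\varphi$ and $\nabla\varphi$ are homogeneous of degrees $0$ and $-1$. The matrix $\widetilde\Gamma/\Psi$ is within $O(\eta^2)$ of a positive semidefinite matrix of trace one. For large $k$ we therefore have $\mathcal L\varphi(\widetilde\Gamma)\ge1/10$ and $\nabla\varphi(\widetilde\Gamma)\succeq I/(2\Psi)$.

In (18), first fix $\varepsilon<2$ with $C(2-\varepsilon)\le1/20$, and then take $k$ large. This gives the bound on $\mathcal G$. ∎

**Proof of Theorem 1.1(i).** Let $(X,X')$ be the pair of Section 2. At time $1$ we have $1\le\Psi\le3m$.

Suppose first that $\min(m,k)\ge K_1$, where $K_1$ is a large universal constant. Let $\ell$ be the right side of (5) on $\{\Lambda\le\Lambda_0\}$, and the right side of (4) elsewhere. By (3), (7) and (8),
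$$\mathbb E\ell_t\ge c\nu-C-C\sqrt\nu\ \frac{\mathbb E\|X_t-X_t'\|}{a(t)}.$$
Since $\nu\ge K_1/2$, we may choose $K_1$ so that $C\le c\nu/2$. Lemma 3.2 with $f=\log\Psi$ then gives

$$\limsup_{t\to\infty}\ a(t)^{-2}\,\mathbb E\|X_t-X_t'\|^2\ge c\nu.\tag{19}$$

Suppose next that $2\le m<K_1$, and let $\ell$ be the lower bound in Proposition 2.2. Bernstein's inequality for the entries of $\Xi\Xi^*$ gives $\mathbb P(\mathcal G^c)\le C\exp(-ck^{1/5})$. By Section 3.2, each fixed moment of $\kappa$ is bounded for large $k$. On $\mathcal G$ the variable $\Lambda$ is bounded. Using (3), we obtain for $k\ge K(m)$
$$\mathbb E\ell_t\ge c-C\,a(t)^{-2}\,\mathbb E\|X_t-X_t'\|^2 .$$
Lemma 3.2 with $f=\varphi(\widetilde\Gamma)$ gives (19) again, because $\nu\le m$.

Only finitely many values of $m$ occur in the second case. So (19) holds with universal constants for all $m\ge2$ and $k\ge K$. By Lemma 3.1,
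$$4mn(n+1)\rho_{n,m}\ge c\,\frac{k^4}{n^2}\cdot\frac{mk}{n},$$
which is the claim. ∎

**Proof of Theorem 1.1(ii).** Let $(X,X')$ be the canonical pair. Both matrices have rank one for all $t>0$. For $t\ge1$, let $w$ solve $dw=dB^*w/|w|$ with $w_1w_1^*=X_1$. Then $w$ is a Brownian motion in $\mathbb R^n$, and $ww^*$ satisfies the SDE in (1). In rank one, $\sqrt X=X/\sqrt{\operatorname{tr}X}$ is locally Lipschitz, so $X=ww^*$. Define $w'$ in the same way.

If $X_1=X_1'$, the two solutions agree afterwards. Otherwise, set $y=w+w'$ and $z=w-w'$, and let $\theta$ be the cosine of the angle between $w$ and $w'$. The processes $y$ and $z$ are orthogonal time-changed Brownian motions, with rates $2+2\theta$ and $2-2\theta$. They never vanish. The process $\lambda=\log(|z|/|y|)$ satisfies
$$\mathcal D\lambda=(n-2)\Big(\frac{1-\theta}{|z|^2}-\frac{1+\theta}{|y|^2}\Big)=-\frac{2(n-2)\,\theta\,(|w|-|w'|)^2}{|y|^2|z|^2},$$
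$$0<[\lambda]=\frac{2-2\theta}{|z|^2}+\frac{2+2\theta}{|y|^2}\le\frac2{|w||w'|}.$$
Since $\lambda$ has the sign of $-\theta$, we have $\lambda\,\mathcal D\lambda\ge0$.

On $\{X_t=X_t'\}$ we set $|\lambda_t|=\infty$ and $[\lambda]_t=0$. Then $|\lambda_t|$ and $t[\lambda]_t$ are functions of $(X_t,X_t')/t$, so their joint law does not depend on $t$. Moreover $\mathbb E[\lambda]_1<\infty$, because $n\ge3$.

For $\delta>0$, let $\psi(x)=\exp(-\delta\sqrt{1+x^2})$. This even function decreases in $|x|$, and $\psi''\le\delta^2-\delta\psi\,(1+x^2)^{-3/2}$. Itô's formula gives
$$0=\mathbb E\psi(\lambda_2)-\mathbb E\psi(\lambda_1)\le\frac{\log2}{2}\ \mathbb E\Big(\big(\delta^2-\delta\psi(\lambda_1)(1+\lambda_1^2)^{-3/2}\big)[\lambda]_1\Big).$$
Dividing by $\delta$ and letting $\delta\to0$, we get $\mathbb E\big((1+\lambda_1^2)^{-3/2}[\lambda]_1\big)=0$. Hence $X_1=X_1'$ almost surely, and $\rho_{n,1}=0$. ∎

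**Proof of Theorem 1.2.** The case $\alpha>1$ follows from Theorem 1.1. Let $\alpha\le1$, and let $(X,X')$ be the canonical pair. Constants may depend on $\alpha$.

Fix $\eta\in(0,1)$ and put $\delta=\eta n$. Let $S=\sqrt{X+\delta I}$, with eigenvalues $s_i=\sqrt{x_i+\delta}$, and let $V=\sum_i\delta/s_i^2\le n$.

We use $S\,dS+dS\,S+dS\,dS=dX$ in an eigenbasis of $X$. The martingale part of $dS_{ij}$ is
$$\frac{\sqrt{x_i}\,dB_{ij}+\sqrt{x_j}\,dB_{ji}}{s_i+s_j}.$$
The drift is diagonal, with entries
$$\frac{m-n}{2s_i}+b_i+\epsilon_i,\qquad b_i=\sum_{j\ne i}\frac{s_j}{(s_i+s_j)^2},\qquad0\le\epsilon_i\le\frac V{s_i}.$$
Let $\sigma_S(dB)_{ij}=(s_i\,dB_{ij}+s_j\,dB_{ji})/(s_i+s_j)$. It has quadratic variation rate at most $n^2$. Its difference from the martingale part of $dS$ has rate at most $4nV$.

We claim that the main terms are dissipative:

$$2\langle S-S',b-b'\rangle+[\sigma_S(dB)-\sigma_{S'}(dB)]\le0.\tag{20}$$

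Let $(J_l)$ be an orthonormal basis of the antisymmetric matrices. Define antisymmetric $\Omega_l,\Omega'_l$ by
$$S\Omega_l+\Omega_lS=J_l=S'\Omega_l'+\Omega_l'S'.$$
In an eigenbasis of $S$ one checks that
$$b=-2\sum_l\Omega_lS\Omega_l,\qquad\sigma_S(dB)=\tfrac12(dB+dB^*)+\sum_l[S,\Omega_l]\,\langle J_l,dB\rangle .$$
The matrix $[S,\Omega_l]-[S',\Omega_l']$ is symmetric and equals $2(S\Omega_l-S'\Omega_l')$. Dropping the index, the contribution of $l$ to (20) is
$$4\operatorname{tr}\big((S\Omega-S'\Omega')^2\big)-4\operatorname{tr}\big((S-S')(\Omega S\Omega-\Omega'S'\Omega')\big)=4\operatorname{tr}\big(S(\Omega-\Omega')S'(\Omega-\Omega')\big).$$
This equals $-4\|S^{1/2}(\Omega-\Omega')S'^{1/2}\|^2$, which proves (20).

We also have $\langle S-S',S^{-1}-S'^{-1}\rangle\le0$ and $\|S^{-1}\|^2=V/\delta\le1/\eta$. With $U=(V+V')/n\le2$, it follows that
$$\frac{\mathcal D\|S-S'\|^2}{n^2}\le C\sqrt U+\frac{C}{\sqrt\eta}\,\frac{\|S-S'\|}{n}\Big(U^{3/2}+\frac{(n-m)_+}{n}\Big).$$
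For $t\le1$ we have $\mathbb E\|S_t-S_t'\|^2\le Cn^2$, and $(n-m)_+/n\to0$.

Because $\alpha\le1$, the Marchenko–Pastur law has no atom and its density is $O(x^{-1/2})$. By the Marchenko–Pastur theorem, $U_t$ therefore converges in probability to a constant at most $C\sqrt{\eta/t}$. The Cauchy–Schwarz inequality and dominated convergence give
$$\limsup_{n\to\infty}\ \sup_{t\le1}\frac{\mathbb E\|S_t-S_t'\|^2}{n^2}\le C\eta^{1/4}\int_0^1\big(t^{-1/4}+t^{-3/4}\big)dt .$$
Finally, $\|S-\sqrt X\|^2\le\eta n^2$. Letting $\eta\to0$ and using (6), we obtain $\rho_{n,m}\to0$. ∎

**Proof of Corollary 1.3.** For the canonical pair, (6) gives
$$\mathbb E\big(\operatorname{tr}X_1-\operatorname{tr}X_1'\big)^2=4\int_0^1\mathbb E\big\|\sqrt{X_t}-\sqrt{X_t'}\big\|^2dt=4mn\,\rho_{n,m}.$$
The left side is twice the expected conditional variance of $\operatorname{tr}X_1$ given $B$, and $\operatorname{Var}(\operatorname{tr}X_1)=2mn$. This proves the statement on the trace.

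The process $e^{-2\gamma t}X_{(e^{2\gamma t}-1)/(2\gamma)}$ solves the equation with drift $mI-2\gamma X_t$ from $0$. Its noise is a deterministic invertible transform of $B$, so the ratio is unchanged.

Likewise, $e^{-2\gamma t}(X,X')_{e^{2\gamma t}/(2\gamma)}$, $t\in\mathbb R$, is a pair of solutions with a common noise. It is stationary by the scale invariance of the canonical pair, and (6) gives the last identity. ∎
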